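\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Critical Dimension for Stability of Damped Gradient Iterations under Inline ZFP Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Keeping the state of an iterative method in a ZFP compressed array reduces data motion, but it adds a lossy conversion to every step. The existing stability guarantee requires a precision that grows with the condition number. We ask whether damping the iteration can remove this requirement for gradient iterations, such as Richardson's method for positive definite systems. We assume exact arithmetic between conversions and an unbounded exponent range. The answer depends on the dimension $d$ of the array. With ZFP's default truncation it is yes exactly when $d\le2$, and with rounding to nearest it is yes exactly when $d\le4$. In these cases, a fixed number of bit planes and a damping factor polylogarithmic in the size and condition number guarantee convergence to a point whose update is at rounding level. In all other cases, for every precision $\beta\ge3d+13$ and every normalized step size between $2^{3d+13-\beta}$ and $1$, we construct a positive definite system on two blocks whose compressed iterates grow exponentially. For the fixed-accuracy mode we find the step size limit for monotone energy decay, which is sharp when round-off inside the transform is neglected. All of these thresholds come from one off-diagonal entry in the Gram matrix of the ZFP basis.
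\end{abstract}

\section{Introduction}
\label{sec:intro}
The speed of many grid-based simulations is set by the rate at which their state can be moved through memory. ZFP \cite{zfp} addresses this cost by storing a $d$-dimensional array, for $d$ up to four, as independently compressed blocks of $4^d$ values. When it is used inline, each block is decompressed, updated and compressed again at every step. The conversion then becomes part of the numerical method, and the stability of the combination has to be established.

Diffenderfer et al.\ \cite{errorzfp} bounded the relative error of one conversion by a constant $K_\beta$ of order $2^{-\beta}$, where $\beta$ is the number of retained bit planes. Fox et al.\ \cite{inline} propagated this bound through an iteration. For an advancement operator with Lipschitz constant $L_l$, their Theorem~3.5 confines the iterates to a neighborhood of the fixed point if
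\begin{equation}\label{eq:old}
L_l(1+K_\beta)<1 .
\end{equation}
For a positive definite system with condition number $\kappa$, this asks for about $\log_2\kappa$ bit planes. Their estimates outside this regime contain the norms of the compressed iterates, or assume that these are bounded. Later, Fox and Lindstrom \cite{bias} showed that ZFP's truncation is biased and proposed rounding the coefficients instead.

For an important class of methods, ordinary floating-point storage needs no condition like \eqref{eq:old}. Suppose that $\nabla f$ is $L$-Lipschitz and that $x-\tau\nabla f(x)$ is rounded to the nearest representable vector. If $\tau L\le1$, then $f$ never increases, whatever the precision and the conditioning. This is the usual argument for gradient projection onto a nonconvex set \cite{abs}. Halving the classical limit $\tau L\le 2$ therefore makes stability independent of precision. ZFP rounds in a basis that is only nearly orthogonal, on a lattice that changes with the data, so it does not return a nearest representable block. Is there nevertheless an amount of damping that makes inline ZFP stable at every condition number?

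In this paper we answer this question, with the update evaluated exactly, as in the main theorems of \cite{inline}, and with no limit on the exponent range. The answer is given by the sign of
\begin{equation}\label{eq:theta}
\theta=1-\eta\left(\frac{15}{13}\right)^d,\qquad
\eta=\begin{cases}2/3&\text{for the default truncation,}\\ 1/2&\text{for rounding to nearest.}\end{cases}
\end{equation}
Its values are listed in Table~\ref{tab:theta}. Consider the fixed-precision mode, which is the mode studied in \cite{inline}, and an array of $n$ blocks. If $\theta>0$, then the iterates converge for every smooth convex $f$ that is bounded below, provided that $\beta$ exceeds an absolute constant, the round-off inside the transform is small, and
\[
\tau L\le c_0/\min\{n,\ \log^2(2n)\log(2n\kappa)\}
\]
(Theorem~\ref{thm:stable}). If $\theta<0$ and $2^{3d+13-\beta}\le\tau L\le1$, then there is a positive definite system for which the iterates double every $O(2^\beta)$ steps (Theorem~\ref{thm:blowup}). Thus ZFP with its default truncation can turn a symmetric contraction on a three-dimensional array into a divergent iteration, at arbitrarily high precision. Rounding to nearest restores stability under damping in exactly the four dimensions that ZFP supports. In the fixed-accuracy mode, with round-off inside the transform neglected, the limit for monotone decay of $f$ is exactly $\tau L\le2\theta$ (Theorem~\ref{thm:accuracy}).

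\begin{table}[ht]
\centering
\begin{tabular}{l|rrrrr}
$d$&1&2&3&4&5\\ \hline
truncation&$0.231$&$0.112$&$-0.024$&$-0.182$&$-0.363$\\
rounding to nearest&$0.423$&$0.334$&$0.232$&$0.114$&$-0.023$
\end{tabular}
\caption{The constant $\theta$ of \eqref{eq:theta}, to three decimals.}
\label{tab:theta}
\end{table}

Related studies of rounded iterations concern scalar number formats. They treat stagnation in the heat equation \cite{croci}, monotonicity and stagnation of gradient descent \cite{xia}, hitting times under stochastic rounding \cite{kim}, and a bounded two-cycle of steepest descent \cite{sinha}. We know of no earlier divergent orbit for inline ZFP with a contractive operator, and of no earlier proof of convergence without a condition like \eqref{eq:old}. Two of our tools are classical. Splitting a diagonally dominant matrix into $2\times2$ pieces is familiar from the stability theory of monotone nonlinearities \cite{wb,damato}. The dyadic argument in Lemma~\ref{lem:variation} is that of Rademacher and Menshov, in the variational form used in \cite{lewko}.

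Section~\ref{sec:prelim} describes ZFP as a rounding to a lattice and collects the properties of that lattice. Section~\ref{sec:main} states and proves the stability and instability theorems, and Section~\ref{sec:examples} evaluates them on three examples.

\section{Preliminary Notation, Definitions, and Lemmas}
\label{sec:prelim}
An array $x$ consists of $n$ complete blocks $x^1,\dots,x^n\in\R^{4^d}$. The entries of a block, and its transform coefficients, are indexed by $\{0,1,2,3\}^d$. A norm without a subscript is Euclidean, logarithms are to base two, and $\one$ is the vector of ones. The letters $c$ and $C$ denote positive constants that depend only on $d$ and $\eta$ and may change from line to line.

\subsection{The Conversion Operator}
We follow the description of ZFP in \cite{errorzfp} and \cite[Section~3]{bias}. The forward transform of a block is $T=T_1^{\otimes d}$ and its inverse is $B=B_1^{\otimes d}$, where
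\[
T_1=\frac1{16}\begin{bmatrix}4&4&4&4\\5&1&-1&-5\\-4&4&4&-4\\-2&6&-6&2\end{bmatrix},\qquad
B_1=\frac14\begin{bmatrix}4&6&-4&-1\\4&2&4&5\\4&-2&4&-5\\4&-6&-4&1\end{bmatrix}.
\]
Note that $\|T\|_\infty=1$ and $\|B\|_\infty=(15/4)^d$. The coefficients are written in base $-2$ and their trailing digits are discarded. Let $\Delta$ be the weight of the last retained digit. The discarded part then lies in $(-\frac23\Delta,\frac13\Delta)$ or in $(-\frac13\Delta,\frac23\Delta)$, according to the parity of the number of discarded digits. The precompression rounding of \cite{bias} centers this interval. Both rules are described by
\[
Q(s)=\lfloor s+\eta\rfloor,\qquad s-Q(s)\in[-\eta,1-\eta),
\]
or by its mirror image $-Q(-s)$, with $\eta$ as in \eqref{eq:theta}.

\begin{definition}\label{def:zfp}
Fix $0\le\zeta\le10^{-3}$. Compression followed by decompression maps a block $y\ne0$ to
\begin{equation}\label{eq:Z}
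\cZ(y)=\Delta(y)\,B\,Q\!\left(\frac{Ty}{\Delta(y)}+\xi\right),\qquad\|\xi\|_\infty\le\zeta,
\end{equation}
where $Q$ acts on each entry, and $\cZ(0)=0$. Arrays are converted block by block. Put $e(y)=\lfloor\log\|y\|_\infty\rfloor$.
\begin{itemize}
\item In the \textbf{fixed-precision mode}, $\Delta(y)=2^{e(y)+3-\beta}$ and $\Delta(0)=0$. Whether $Q$ is mirrored depends only on $\beta$.
\item In the \textbf{fixed-accuracy mode}, $\Delta(y)=\Delta$ is constant. Whether $Q$ is mirrored depends only on $e(y)$.
\end{itemize}
A block or array is \textbf{representable} if it is an output of $\cZ$.
\end{definition}

The operator $\cZ$ is written $DC$ in \cite{inline}. The vector $\xi$ accounts for the conversion to integers and for round-off in the integer transform. It may be chosen arbitrarily at each use, and our results hold for every such choice. For double precision input, \cite[Lemma~4.4]{errorzfp} gives $\zeta=O(2^{\beta-62})$, and at the precisions considered below decompression is exact if $\beta\le53-2d$. In the fixed-precision mode we always assume that $Q$ is not mirrored, since the other case follows by replacing $x$ with $-x$.

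\subsection{The Gram Matrix of the Basis}
The Gram matrix of the columns of $B$ is
\[
G=B^TB=G_1^{\otimes d},\qquad
G_1=\begin{bmatrix}4&0&0&0\\0&5&0&1/2\\0&0&4&0\\0&1/2&0&13/4\end{bmatrix}.
\]
Its entries are nonnegative. In $G_1$, the ratios of the row sums to the diagonal entries are $1$, $11/10$, $1$ and $15/13$. Therefore, with $\rho=(15/13)^d$ and $*=(3,\dots,3)$,
\begin{equation}\label{eq:rowsum}
\sum_jG_{ij}\le\rho\,G_{ii}\quad\text{for all }i,\qquad\text{with equality for }i=*.
\end{equation}
We write $e_*$ for the coordinate vector with index $*$. Put $a=1/(\rho-1)$ and $E_i=G_{ii}-a\sum_{j\ne i}G_{ij}$. Then $E_i\ge0$ by \eqref{eq:rowsum}. For any ordering of the indices and all vectors $k,g$,
\begin{equation}\label{eq:pairs}
k^TGg=\sum_{i<j}G_{ij}\bigl[k_i(ag_i+g_j)+k_j(g_i+ag_j)\bigr]+\sum_iE_ik_ig_i .
\end{equation}

\begin{lemma}\label{lem:gram}
If $d\le4$, then $\|Gk\|_1\le\rho\,k^TGk$ for every integer vector $k$.
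\end{lemma}
\begin{proof}
Here $\rho<2$, so $a>1$. By \eqref{eq:pairs} and $|k_i|\le k_i^2$, it suffices to show that
\[
|ak_i+k_j|+|k_i+ak_j|\le\frac{a+1}{a}\,(ak_i^2+2k_ik_j+ak_j^2).
\]
With $p=k_i+k_j$ and $q=k_i-k_j$, this reads
\[
\max\{(a+1)|p|,\,(a-1)|q|\}\le\frac{a+1}{2a}\bigl((a+1)p^2+(a-1)q^2\bigr).
\]
If $|p|\ne1$, then $|p|\le p^2/2$, so $(a+1)|p|$ is at most the right side. If $|p|=1$, then $q$ is odd and the right side is at least $a+1$. The same two cases bound $(a-1)|q|$.
\end{proof}

The next lemma compares a requested update $v$ with the update $w$ that is actually stored.

\begin{lemma}\label{lem:regular}
Let $d\le4$, let $y=x+v$ be a block, and let $w=\cZ(y)-x$. If $x\in\Delta(y)B\Z^{4^d}$, then
$\ip vw\ge(\theta-\zeta\rho)\|w\|^2$.
\end{lemma}
\begin{proof}
With $\Delta=\Delta(y)$, we have $w=\Delta Bk$ and $v=\Delta B(k+r)$, where $k$ is an integer vector and $\|r\|_\infty\le\eta+\zeta$. Hence
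$\ip vw\ge\Delta^2\bigl(k^TGk-(\eta+\zeta)\|Gk\|_1\bigr)$.
Apply Lemma~\ref{lem:gram} and $\|w\|^2=\Delta^2k^TGk$.
\end{proof}

\subsection{Spacing of Representable Blocks}
In the fixed-precision mode, put $u=2^{-\beta}$. Then $4u\|y\|_\infty\le\Delta(y)\le8u\|y\|_\infty$, and \eqref{eq:Z} gives the single use bound
\begin{equation}\label{eq:single}
\|\cZ(y)-y\|_\infty\le(\eta+\zeta)\left(\tfrac{15}4\right)^d\Delta(y)\le K\|y\|_\infty,\qquad K=8(\eta+\zeta)\left(\tfrac{15}4\right)^du .
\end{equation}
For $\eta=2/3$ and $\zeta=0$, the constant $K$ is the leading term of $K_\beta$ in \cite{errorzfp}.

\begin{lemma}\label{lem:spacing}
Consider the fixed-precision mode with $K\le1/8$.
\begin{enumerate}
\item[(i)] Distinct representable blocks $x,x'$ satisfy $u\max\{\|x\|,\|x'\|\}\le C\|x-x'\|$.
\item[(ii)] Let $x_s,\dots,x_t$ be representable blocks, let $w_r=x_{r+1}-x_r$, and let $\lambda\ge0$. Then
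\[
u(\|x_s\|+\|x_t\|)\|x_t-x_s\|\le C\lambda\|x_t-x_s\|+C\sum_{s\le r<t,\ \|w_r\|>\lambda}\|w_r\|^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Suppose $\|x'\|\le\|x\|$. The claim is clear if $\|x'\|\le\|x\|/2$. Otherwise, \eqref{eq:single} shows that both blocks were produced with steps at least $cu\|x\|$. The steps are powers of two, so $T(x-x')$ is a nonzero integer vector times the smaller step. Hence $\|x-x'\|\ge cu\|x\|$.

(ii) Let $R=C_1\lambda/u$, where $C_1$ is the constant in (i). Define $\phi(x)=\max\{\|x\|-R,0\}$ and $\Phi(x)=\phi(x)x$. We have
\[
2\ip{\Phi(x)-\Phi(x')}{x-x'}=(\phi(x)+\phi(x'))\|x-x'\|^2+(\phi(x)-\phi(x'))(\|x\|^2-\|x'\|^2),
\]
and the last term is nonnegative. This gives the first inequality in
\[
\tfrac12(\|x\|+\|x'\|-2R)\|x-x'\|\le\|\Phi(x)-\Phi(x')\|\le2\max\{\|x\|,\|x'\|\}\|x-x'\|,
\]
and the second holds because $\phi$ is $1$-Lipschitz. If $0<\|w_r\|\le\lambda$, then $\Phi(x_r)=\Phi(x_{r+1})=0$ by (i). For every $r$, part (i) also gives $u\|\Phi(x_{r+1})-\Phi(x_r)\|\le C\|w_r\|^2$. Sum over $r$ and apply the first inequality to $x_s$ and $x_t$.
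\end{proof}

\section{Stability of Damped Iterations with Inline ZFP Conversion}
\label{sec:main}
Let $f$ be a function on arrays whose gradient is $L$-Lipschitz, and let $\tau>0$. Starting from a representable array $x_0=\cZ(y_{-1})$, we consider
\begin{equation}\label{eq:iter}
v_t=-\tau\nabla f(x_t),\qquad y_t=x_t+v_t,\qquad x_{t+1}=\cZ(y_t),\qquad w_t=x_{t+1}-x_t .
\end{equation}
Here $x_t$ is the stored state, and $y_t$ is the sequence analyzed in \cite{inline}. If $A$ is symmetric positive definite and $f(x)=\frac12x^TAx-b^Tx$, then \eqref{eq:iter} is Richardson's method for $Ax=b$, with $L=\|A\|$. We write $\eps=\tau L$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\bigl|\tau f(x_{t+1})-\tau f(x_t)+\ip{v_t}{w_t}\bigr|\le\tfrac\eps2\|w_t\|^2 .
\end{equation}

\subsection{Fixed-Accuracy Mode}
We begin with the mode in which the lattice never changes.

\begin{theorem}[Step Size Limit for Energy Decay]\label{thm:accuracy}
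Consider \eqref{eq:iter} in the fixed-accuracy mode.
\begin{enumerate}
\item[(i)] If $\tau L\le2(\theta-\zeta\rho)$, then $f(x_t)$ is nonincreasing. If the inequality is strict and $f$ is bounded below, then $x_t$ is eventually equal to an array $x_\infty$ with
\[
\tau\|\nabla f(x_\infty)\|_\infty\le(\eta+\zeta)(15/4)^d\Delta .
\]
\item[(ii)] If $\zeta=0$ and $\tau L>2\theta$, then there are $x^\star$ and a representable $x_0$ such that $f(x_1)>f(x_0)$ for $f(x)=\frac L2\|x-x^\star\|^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The hypothesis forces $\theta>0$, so $d\le4$. Lemma~\ref{lem:regular} applies to every block at every step, and \eqref{eq:taylor} yields
\[
\tau f(x_{t+1})\le\tau f(x_t)-(\theta-\zeta\rho-\eps/2)\|w_t\|^2 .
\]
Every nonzero $w_t$ has norm at least $\Delta$. Under the stronger hypotheses, only finitely many $w_t$ can therefore be nonzero. Once $w_t=0$, we have $v_t=y_t-\cZ(y_t)$, and the bound follows from \eqref{eq:Z}.

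(ii) It suffices to use one block. Let $x_0$ be a constant block whose value is a positive multiple of $\Delta$, at distance more than $(15/4)^d\Delta$ from every power of two. Then $e(y)=e(x_0)$ whenever $\|T(y-x_0)\|_\infty\le\Delta$. Take $0<\eta'<\eta$ and choose $x^\star$ so that $v_0=\pm\Delta B(e_*-\eta'\one)$, with the minus sign if $Q$ is mirrored at this exponent. Then $w_0=\pm\Delta Be_*$, and $\ip{v_0}{w_0}=(1-\eta'\rho)\|w_0\|^2$ by \eqref{eq:rowsum}. Hence
\[
\tau f(x_1)-\tau f(x_0)=(\eps/2-1+\eta'\rho)\|w_0\|^2,
\]
which is positive when $\eta'$ is close to $\eta$.
\end{proof}

The proof of (ii) shows what changes when $\theta<0$. One coefficient is just large enough to be stored, while those coupled to it through $G$ are just small enough to be discarded. The stored update then makes an obtuse angle with the requested one.

\subsection{Fixed-Precision Mode up to the Critical Dimension}
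In the fixed-precision mode, Lemma~\ref{lem:regular} need not apply when the exponent of a block increases. The block is then rounded to a coarser lattice, and it can move uphill however small $\tau$ is. A block whose norm stays near a power of two may do this repeatedly. The next theorem shows that, under damping, these moves cannot sustain the iteration.

If $f$ is $\mu$-strongly convex, let $\kappa=L/\mu$, and otherwise let $\kappa=\infty$. Define
\[
\Lambda=\min\{n,\ \log^2(2n)\log(2n\kappa)\}.
\]

\begin{theorem}[Convergence at Every Condition Number]\label{thm:stable}
There are absolute constants $\beta_0,\zeta_0,c_0>0$ with the following property. Suppose that $\theta>0$, that is, $d\le2$ with truncation or $d\le4$ with rounding to nearest. Consider \eqref{eq:iter} in the fixed-precision mode with $\beta\ge\beta_0$ and $\zeta\le\zeta_0$. If $f$ is convex and bounded below and $\tau L\le c_0/\Lambda$, then
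\begin{equation}\label{eq:energy}
f(x_t)+\frac c\tau\sum_{r<t}\|x_{r+1}-x_r\|^2\le f(x_0)+\frac C\tau\,4^{-\beta}\|x_0\|^2\qquad\text{for all }t.
\end{equation}
Moreover, $x_t$ converges to an array $x_\infty$, and each block $\ell$ satisfies
\begin{equation}\label{eq:residual}
\tau\|\nabla f(x_\infty)^\ell\|_\infty\le2K\|x_\infty^\ell\|_\infty .
\end{equation}
\end{theorem}

The proof uses three lemmas. The first shows that changes of exponent can supply net energy to a block only when its requested update varies. The other two bound this variation by the energy that the iteration dissipates. Throughout, we assume $K\le1/8$ and $\eps\le1$, and we fix a final time $t_*$. Put
\[
W_\lambda[s,t]=\sum_{s\le r<t,\ \|w_r\|>\lambda}\|w_r\|^2,\qquad W[s,t]=W_0[s,t],\qquad W=W[0,t_*].
\]
Let $V^\ell$ be the maximum of $\sum\|v_t^\ell-v_s^\ell\|^2$ over all families of disjoint integer intervals $[s,t)\subset[0,t_*)$, and let $V=\sum_\ell V^\ell$.

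\begin{lemma}\label{lem:work}
If $\theta>0$, $\beta$ is sufficiently large and $\zeta$ is sufficiently small, then
\[
\sum_{t<t_*}\ip{v_t}{w_t}\ge cW-CV-Cu^2\|x_0\|^2 .
\]
\end{lemma}
\begin{proof}
Every term is a sum over blocks, so we may consider a single block. Write $\Delta_t=\Delta(y_t)$ for $t\ge-1$, and put $\gamma=\eta/(1-\eta)\in\{1,2\}$. The condition $\theta>0$ is equivalent to $a>\gamma$. Let $0<\delta<1/12$ be a small constant, to be fixed below, and assume that $\zeta\le\delta$ and $\zeta\rho\le\theta/2$.

\emph{Step 1: bad steps.} Call step $t$ \emph{bad} if $\ip{v_t}{w_t}<\frac\theta2\|w_t\|^2$. Since $\|v_t-w_t\|\le C\Delta_t$ by \eqref{eq:single}, a bad step satisfies
\begin{equation}\label{eq:badsize}
\|w_t\|\le C\Delta_t,\qquad\|v_t\|\le C\Delta_t .
\end{equation}
The lattices are nested, so Lemma~\ref{lem:regular} shows that $\Delta_{t-1}<\Delta_t$. On the other hand, for large $\beta$,
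\[
\|y_{t-1}\|_\infty\ge\tfrac89\|x_t\|_\infty\ge\tfrac89(1-Cu)\|y_t\|_\infty\ge\tfrac12\|y_t\|_\infty .
\]
Thus $\Delta_t=2\Delta$, where $\Delta=\Delta_{t-1}$. Let $s\ge-1$ be the least index with $\Delta_s=\dots=\Delta_{t-1}=\Delta$. Different bad steps have disjoint intervals $[s,t)$. We distinguish four types.

\begin{enumerate}
\item[(A)] $s=-1$. There is at most one such step, and $\Delta_t^2\le Cu^2\|x_0\|^2$.
\item[(B)] $s\ge0$ and $\Delta_{s-1}<\Delta$. Write $\Delta=8u2^e$. Then $\|y_{s-1}\|_\infty<2^e$ and $\|y_t\|_\infty\ge2^{e+1}$, so $\|x_s\|_\infty\le\frac98 2^e$ and $\|x_{t+1}\|_\infty\ge\frac74 2^e$. Lemma~\ref{lem:spacing}(ii) with $\lambda=0$ gives $W[s,t+1]\ge cu4^e$, that is, $\Delta_t^2\le CuW[s,t+1]$.
\item[(C)] $s\ge0$, $\Delta_{s-1}>\Delta$, and $\|v_r-v_t\|>\delta\Delta$ for some $r\in[s,t)$. Then $\Delta_t^2\le4\delta^{-2}\|v_t-v_r\|^2$.
\item[(D)] $s\ge0$, $\Delta_{s-1}>\Delta$, and $\|v_r-v_t\|\le\delta\Delta$ for all $r\in[s,t)$.
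\end{enumerate}
Summing over the first three types gives
\begin{equation}\label{eq:ABC}
\sum_{\text{(A), (B), (C)}}\Delta_t^2\le Cu^2\|x_0\|^2+CuW+4\delta^{-2}V .
\end{equation}
In Steps 2 to 4 we prove that a step of type (D) satisfies
\begin{equation}\label{eq:calm}
\sum_{r=s}^t\ip{v_r}{w_r}\ge c\sum_{r=s}^t\|w_r\|^2 .
\end{equation}

\emph{Step 2: each coefficient moves in one direction.} For type (D), the vector $Tx_s/\Delta$ has even integer entries. Define
\[
k_r=\frac{Tw_r}\Delta\quad(s\le r\le t),\qquad g_r=\frac{Tv_r}\Delta+\xi_r\quad(s\le r<t),\qquad g=\frac{Tv_t}\Delta+2\xi_t,
\]
where $\xi_r$ is the perturbation in \eqref{eq:Z} at step $r$. Put $m=\sum_{r=s}^{t-1}k_r$ and $z=m+k_t$. Then
\begin{equation}\label{eq:krule}
k_r=Q(g_r)\quad\text{and}\quad\|g_r-g\|_\infty\le4\delta\quad(s\le r<t),\qquad z=2Q\!\left(\frac{m+g}2\right).
\end{equation}
In particular, $z$ has even entries, and the entries of $g-k_t=m+g-z$ lie in $[-2\eta,2-2\eta)$.

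We claim that if $k_{r,i}\ne0$ for some $s\le r\le t$, then $|g_i|\ge1-\eta-4\delta$, and every nonzero $k_{r,i}$ has the sign of $g_i$. Suppose first that $k_{r,i}>0$ for some $r<t$. Then $g_i\ge1-\eta-4\delta>0$, and $k_{t,i}>g_i-2+2\eta>-1$. If $k_{r,i}<0$ for some $r<t$, then $g_i<-\eta+4\delta<0$, and $k_{t,i}\le g_i+2\eta<1$. If neither happens, then $k_{t,i}=2Q(g_i/2)$. This is nonzero only when $|g_i|\ge2(1-\eta)$, and it then has the sign of $g_i$. The claim follows, and it gives
\begin{equation}\label{eq:signs}
|m_i|=\sum_{r=s}^{t-1}|k_{r,i}|,\qquad|z_i|=|m_i|+|k_{t,i}|,\qquad|m_i+g_i|=|m_i|+|g_i|,\qquad z_ig_i\ge0 .
\end{equation}

\emph{Step 3: comparison of two coefficients.} We show that
\begin{equation}\label{eq:compare}
|z_i|>|z_j|\quad\Longrightarrow\quad|g_j|\le\gamma|g_i|+12\delta .
\end{equation}
Suppose that $|z_i|>|z_j|$ and $|g_j|>\gamma|g_i|+12\delta$. By \eqref{eq:krule}, $|g_{r,j}|>\gamma|g_{r,i}|$ for $r<t$. If $|k_{r,i}|=p\ge1$, then
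\[
|g_{r,j}|>\gamma(p-\eta)=\gamma(p-1)+\eta\ge p-1+\eta,
\]
so $|k_{r,j}|\ge p$. Therefore $|m_j|\ge|m_i|$.

Now let $p=|k_{t,i}|$. If $p\ge2$, then $|g_j|>\gamma(p-2\eta)\ge p-2+2\eta$. If $p\le1$, then $z_i\ne0$ and Step~2 give $|g_j|>\gamma(1-\eta-4\delta)+12\delta\ge\eta\ge p-2+2\eta$. In both cases,
\[
|z_j|\ge|m_j|+|g_j|-2\eta>|m_i|+p-2=|z_i|-2 .
\]
Since $z_i$ and $z_j$ are even, $|z_j|\ge|z_i|$. This contradiction proves \eqref{eq:compare}.

\emph{Step 4: proof of \eqref{eq:calm}.} Expand $z^TGg$ by \eqref{eq:pairs}. Consider a pair of indices, labeled so that $|z_i|\ge|z_j|$. By \eqref{eq:signs}, its bracket is at least
\[
(a-1)|z_j|(|g_i|+|g_j|)+(|z_i|-|z_j|)(a|g_i|-|g_j|).
\]
If $z_i\ne0$, then $|g_i|\ge1-\eta-4\delta$. If $|z_i|>|z_j|$, then \eqref{eq:compare} also gives
\[
a|g_i|-|g_j|\ge(a-\gamma)(1-\eta-4\delta)-12\delta .
\]
Since $a>\gamma\ge1$, each bracket is at least $c(|z_i|+|z_j|)$ for all small $\delta$, with $c$ independent of $\delta$. Likewise $z_ig_i\ge c|z_i|$. As $E_i+\sum_{j\ne i}G_{ij}\ge G_{ii}/a$, we obtain $z^TGg\ge c\|z\|_1$.

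We also have $\|Tv_r/\Delta-g\|_\infty\le3\delta$ for $s\le r\le t$, and $\sum_r\|k_r\|_1=\|z\|_1$ by \eqref{eq:signs}. Hence
\[
\sum_{r=s}^t\ip{v_r}{w_r}\ge\Delta^2\Bigl(z^TGg-C\delta\sum_{r=s}^t\|k_r\|_1\Bigr)\ge(c-C\delta)\Delta^2\sum_{r=s}^t\|k_r\|_1 .
\]
Fix $\delta$ so that $C\delta\le c/2$. By \eqref{eq:badsize} and \eqref{eq:krule}, $\|k_r\|_\infty\le C$, so $\|w_r\|^2\le C\Delta^2\|k_r\|_1$. This proves \eqref{eq:calm}.

\emph{Step 5: summation.} An interval $[s,t]$ of type (D) begins with a decrease of $\Delta_r$, ends with an increase, and contains no other change. These intervals are therefore disjoint, and we use \eqref{eq:calm} on each of them. Each remaining step either is not bad, or has type (A), (B) or (C) and satisfies $\ip{v_t}{w_t}\ge c\|w_t\|^2-C\Delta_t^2$ by \eqref{eq:badsize}. Sum these inequalities and apply \eqref{eq:ABC}. For large $\beta$, the term $CuW$ is absorbed by $cW$.
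\end{proof}

The Lipschitz condition bounds $\|v_t-v_s\|$ by $\eps$ times the sum of the step lengths. For convex $f$ we can instead use the sum of their squares, with no factor $t-s$.

\begin{lemma}\label{lem:holder}
Let $f$ be convex and let $s<t$. Then
\begin{equation}\label{eq:holder}
\|v_t-v_s\|^2\le C\eps W[s,t].
\end{equation}
If $\kappa<\infty$, then for every $\lambda>0$,
\begin{equation}\label{eq:holder2}
\|v_t-v_s\|^2\le C\eps W_\lambda[s,t]+Cn\kappa\lambda^2 .
\end{equation}
\end{lemma}
\begin{proof}
We use two standard inequalities for a convex function with $L$-Lipschitz gradient \cite[Theorem~2.1.5]{nesterov}. In our notation they state that, for all times $r$ and $m$,
\begin{align}
\|v_r-v_m\|^2&\le2\eps\bigl(\tau f(x_r)-\tau f(x_m)+\ip{v_m}{x_r-x_m}\bigr),\label{eq:bregman}\\
\|v_r-v_m\|^2&\le\eps\ip{v_m-v_r}{x_r-x_m}.\label{eq:coco}
\end{align}
From \eqref{eq:single} we have $\|v_r^\ell-w_r^\ell\|\le Cu\|x_{r+1}^\ell\|$, and hence
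\begin{equation}\label{eq:vbound}
\|v_r^\ell\|\le C\bigl(\|w_r^\ell\|+u\|x_r^\ell\|\bigr).
\end{equation}
If $w_r^\ell\ne0$, the right side is at most $C\|w_r^\ell\|$ by Lemma~\ref{lem:spacing}(i). Thus $|\ip{v_r}{w_r}|\le C\|w_r\|^2$. By \eqref{eq:taylor}, the values of $\tau f$ at any two times in $[s,t]$ differ by at most $CW[s,t]$.

Choose $m\in[s,t)$ for which $\|w_m\|$ is smallest, and let $r\in\{s,t\}$. Then
\[
\|w_m\|\,\|x_r-x_m\|\le\sum_{j=s}^{t-1}\|w_m\|\,\|w_j\|\le W[s,t].
\]
By \eqref{eq:vbound} and Lemma~\ref{lem:spacing}(ii) with $\lambda=0$,
\[
|\ip{v_m}{x_r-x_m}|\le C\|w_m\|\,\|x_r-x_m\|+C\sum_\ell u\|x_m^\ell\|\,\|x_r^\ell-x_m^\ell\|\le CW[s,t].
\]
Now \eqref{eq:bregman} gives $\|v_r-v_m\|^2\le C\eps W[s,t]$ for $r=s$ and $r=t$, which proves \eqref{eq:holder}.

If all steps in $[s,t)$ are longer than $\lambda$, then \eqref{eq:holder2} follows from \eqref{eq:holder}. Otherwise, let $s'$ and $t'$ be the first and last $r\in[s,t)$ with $\|w_r\|\le\lambda$. By \eqref{eq:holder},
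\[
\|v_{s'}-v_s\|^2+\|v_t-v_{t'}\|^2\le C\eps\bigl(W_\lambda[s,t]+\lambda^2\bigr).
\]
Put $q=x_{t'}-x_{s'}$ and $H=\ip{v_{s'}-v_{t'}}q$. Strong convexity gives $H\ge(\eps/\kappa)\|q\|^2$. By \eqref{eq:vbound} and Lemma~\ref{lem:spacing}(ii),
\[
H\le C\lambda\sum_\ell\|q^\ell\|+CW_\lambda[s,t]\le C\lambda\sqrt{n\kappa H/\eps}+CW_\lambda[s,t].
\]
Hence $\eps H\le Cn\kappa\lambda^2+C\eps W_\lambda[s,t]$. Since $\|v_{t'}-v_{s'}\|^2\le\eps H$ by \eqref{eq:coco}, this proves \eqref{eq:holder2}.
\end{proof}

In the definition of $V$, each block chooses its own intervals. The next lemma bounds the cost of this freedom.

\begin{lemma}\label{lem:variation}
If $f$ is convex, then $V\le C\eps\min\{n,\ \log^2(2n)\log(2n\kappa/\eps)\}\,W$.
\end{lemma}
\begin{proof}
By \eqref{eq:holder}, $V^\ell\le C\eps W$ for each block, which gives the first bound. For the second, let $\kappa<\infty$ and fix a maximizing family of intervals for each block. Intervals with $W[s,t]=0$ contribute nothing. Say that $[s,t)$ has \emph{class} $j\in\Z$ if $4^{j-1}<W[s,t]\le4^j$. Let $N_j$ be the number of intervals of class $j$, counted over all blocks, and let $V_j$ be their contribution to $V$. Then
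\begin{equation}\label{eq:count}
\sum_j4^jN_j\le4nW .
\end{equation}

Fix $j$, and define $h=4^j/n$ and $\lambda_j=\sqrt{\eps h/(n\kappa)}$. Then \eqref{eq:holder2} becomes
\begin{equation}\label{eq:holder3}
\|v_t-v_s\|^2\le C\eps\bigl(W_{\lambda_j}[s,t]+h\bigr).
\end{equation}
Remove from $[0,t_*)$ the steps with $\|w_r\|>2^j$. The remaining steps form maximal intervals, and each interval of class $j$ lies in one of them. Let $[t_0,t_1)$ be such a maximal interval. For $t_0\le t\le t_1$, put
\[
\psi(t)=W_{\lambda_j}[t_0,t],\qquad i(t)=\lfloor\psi(t)/h\rfloor,\qquad M=i(t_1).
\]
For $0\le i\le M$, let $r_i$ be the first time in $[t_0,t_1]$ with $\psi(r_i)\ge ih$, and let $\bar v_i=v_{r_i}$. Since $r_{i(t)}\le t$ and $\psi(t)-\psi(r_{i(t)})<h$, inequality \eqref{eq:holder3} gives
\begin{equation}\label{eq:endpoint}
\|v_t-\bar v_{i(t)}\|^2\le C\eps h .
\end{equation}

An interval $[s,t)\subset[t_0,t_1)$ of class $j$ has $i(t)-i(s)\le n$. Therefore $[i(s),i(t))$ is a disjoint union of at most $2\log(2n)$ dyadic intervals of length at most $n$. The intervals $[i(s),i(t))$ belonging to one block are disjoint, so that block uses each dyadic interval at most once. By the Cauchy--Schwarz inequality,
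\[
\sum_\ell\sum_{[s,t)}\|\bar v^\ell_{i(t)}-\bar v^\ell_{i(s)}\|^2\le2\log(2n)\sum_{[i,i')}\|\bar v_{i'}-\bar v_i\|^2 .
\]
On the left, $[s,t)$ runs over the class $j$ intervals of block $\ell$ in $[t_0,t_1)$. On the right, $[i,i')$ runs over the dyadic subintervals of $[0,M)$ of length at most $n$. By \eqref{eq:holder3}, those of any one length contribute at most $C\eps(\psi(t_1)+Mh)\le2C\eps\psi(t_1)$. There are at most $\log(2n)$ lengths. Summing over the maximal intervals and using \eqref{eq:endpoint}, we obtain
\[
V_j\le C\eps\log^2(2n)\sum_{r<t_*,\ \lambda_j<\|w_r\|\le2^j}\|w_r\|^2+C\eps\,\frac{4^jN_j}n .
\]
Since $2^j/\lambda_j=n\sqrt{\kappa/\eps}$, each $r$ appears for at most $\log(2n\kappa/\eps)$ values of $j$. Sum over $j$ and use \eqref{eq:count}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Only six pairs $(d,\eta)$ have $\theta>0$, so the constants above can be taken to be absolute. Let $c_0\le1$. If $\Lambda=n$, then Lemma~\ref{lem:variation} gives $V\le Cc_0W$. Otherwise $\log^2(2n)\le\Lambda^{2/3}$, and $\eps\log(1/\eps)\le C\eps^{2/3}$ gives
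\[
\eps\log^2(2n)\log(2n\kappa/\eps)\le\eps\Lambda+C(\eps\Lambda)^{2/3}.
\]
In both cases $V\le Cc_0^{2/3}W$. By \eqref{eq:taylor} and Lemma~\ref{lem:work},
\[
\tau f(x_{t_*})-\tau f(x_0)\le-\bigl(c-Cc_0^{2/3}-c_0/2\bigr)W+Cu^2\|x_0\|^2 .
\]
For small $c_0$ this is \eqref{eq:energy}, since $t_*$ was arbitrary.

As $f$ is bounded below, it follows that $w_t\to0$. A block that changes only finitely often converges. If a block changes infinitely often, then its norm after a change at step $t$ is at most $C\|w_t\|/u$, by Lemma~\ref{lem:spacing}(i), so it converges to zero. Thus $x_t\to x_\infty$ and $v_t\to v_\infty=-\tau\nabla f(x_\infty)$. Passing to the limit in \eqref{eq:single} gives $\|v_\infty^\ell\|_\infty\le K\|x_\infty^\ell+v_\infty^\ell\|_\infty$, which implies \eqref{eq:residual}.
\end{proof}

For a positive definite system, \eqref{eq:residual} yields
\begin{equation}\label{eq:backward}
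\|b-Ax_\infty\|\le\frac{2^{d+1}K}{\tau\|A\|}\,\|A\|\,\|x_\infty\| .
\end{equation}
With $\tau\|A\|=c_0/\Lambda$, the backward error is therefore $O(2^{-\beta}\Lambda)$. In comparison, the limiting residual bound in \cite[Section~3.4]{inline} requires $\|I-\tau A\|_\infty<1$ and carries the factor $1/(1-\|I-\tau A\|_\infty)$, which is at least $\kappa/(\tau\|A\|)$.

\subsection{Fixed-Precision Mode above the Critical Dimension}
When $\theta<0$, a block can move in a direction orthogonal to the requested update, at no first-order cost in energy. This alone does not give divergence. When the block reaches a power of two, its quantization step doubles and it stops. We use two blocks that take turns. While one of them doubles in size, it doubles the update requested of the other, and so restarts it.

\begin{theorem}[Exponential Divergence]\label{thm:blowup}
Suppose that $\theta<0$, that is, $d\ge3$ with truncation or $d\ge5$ with rounding to nearest. Consider the fixed-precision mode on $n\ge2$ blocks, with $\beta\ge3d+13$ and $\zeta\le10^{-3}$. For every $\eps\in[2^{3d+13-\beta},1]$ there are a representable array $x_0\ne0$ and a symmetric matrix $P$ with
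\[
\lambda_{\min}(P)\ge2^{-\beta-8},\qquad\lambda_{\max}(P)=\eps,
\]
such that the iterates $x_{t+1}=\cZ(x_t-Px_t)$ satisfy
\[
\|x_t\|_\infty\ge0.99\cdot2^{\lfloor t/2^{\beta-2}\rfloor}\|x_0\|_\infty\qquad\text{for all }t\ge0 .
\]
\end{theorem}
\begin{proof}
We may take $n=2$. Further blocks are set to zero, and $P$ is extended to them by $\eps I$.

\emph{Step 1: the matrix.} Let $\Delta=2^{3-\beta}$, which is the quantization step of a block with $1\le\|y\|_\infty<2$. Recall that $a=1/(\rho-1)$, and define
\[
\nu=(5/4)^d,\qquad\sigma=1.01(1-\eta),\qquad\delta=\nu\Delta,\qquad\mu=\sigma\delta/400 .
\]
The quantity $\eta(\rho-1)/(1-\eta)$ increases with $d$. It equals $2356/2197$ for truncation with $d=3$, and $388082/371293$ for rounding to nearest with $d=5$. Both numbers exceed $1.045$, so
\begin{equation}\label{eq:window}
a(1-\eta)\le\eta/1.045 .
\end{equation}
Let $h=(1+a)e_*-a\one$, so that $h_*=1$ and all other entries of $h$ equal $-a$. Put $p=Be_*$ and $z=Bh$. Then $\|p\|_\infty=\nu$, and \eqref{eq:rowsum} gives
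\[
\ip pz=G_{**}\bigl(1-a(\rho-1)\bigr)=0 .
\]
Let $S$ be the plane of arrays $x(X,Y)=\nu^{-1}(Xp,\,Yp)$ with $X,Y\in\R$. Define a linear map $J$ by
\[
Jx(X,Y)=\nu^{-1}\bigl(Yz,\ \tfrac12Xz\bigr),\qquad J=0\ \text{ on }S^\perp,
\]
and put
\[
P_0=\frac\mu2\Bigl(I+(I-800J)(I-800J)^T\Bigr).
\]
This matrix is symmetric, and $\lambda_{\min}(P_0)\ge\mu/2=\sigma\nu2^{-\beta}/100\ge2^{-\beta-8}$.

To bound its norm, note that $aB\one=(1+a)p-z$ and $z\perp p$. Hence $\|z\|^2\le a^2\one^TG\one=a^2(69/4)^d$, and
\[
\|J\|^2=\|z\|^2/\|p\|^2\le a^2(69/13)^d .
\]
The right side is at least $1$, because $a\ge(13/15)^d$. By \eqref{eq:window} we have $\sigma a^2\le1.24$. Therefore
\[
\|P_0\|\le\frac\mu2\,802^2a^2\left(\frac{69}{13}\right)^d\le6433\,\sigma a^2\left(\frac{345}{52}\right)^d2^{-\beta}\le2^{3d+13-\beta}\le\eps .
\]
Take a unit vector $q\perp S$. By continuity there is $\alpha\ge0$ such that $P=P_0+\alpha qq^T$ has norm $\eps$. The range of $J$ is orthogonal to $S$, so $J^T$ vanishes on $S$, and
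\begin{equation}\label{eq:PonS}
-Px=400\mu Jx-\mu x\qquad\text{for }x\in S .
\end{equation}

\emph{Step 2: the requested update.} Let $x=x(X,Y)$, $v=-Px$ and $y=x+v$. By \eqref{eq:PonS}, the vectors $g^\ell=Tv^\ell/\Delta$ are
\[
g^1=\sigma Yh-\frac{\sigma X}{400}e_*,\qquad g^2=\frac{\sigma X}2h-\frac{\sigma Y}{400}e_* .
\]
Suppose that $(X,Y)$ lies in the rectangle
\[
\mathcal R=[0.999,\,2.001]\times[0.999,\,1.03].
\]
Using \eqref{eq:window}, $1-\eta\ge1/3$ and $\zeta\le10^{-3}$, we find
\begin{align}
&0>g_i^\ell\ge-1.03\,\sigma a\ge-0.996\,\eta>-\eta+\zeta\qquad(i\ne*,\ \ell=1,2),\label{eq:g1}\\
&0.53\ge g^1_*\ge1.0039\,(1-\eta)>1-\eta+\zeta,\label{eq:g2}\\
&0.51\ge g^2_*\ge0.16,\qquad\text{and}\qquad g^2_*\le0.995\,(1-\eta)<1-\eta-\zeta\ \text{ if }X\le1.975 .\label{eq:g3}
\end{align}
Put $\omega=2\cdot10^{-4}$. Since $d\ge3$ and $\beta\ge3d+13$, we have $\delta\le(15/4)^d\Delta\le\omega$. It follows that $\|v\|_\infty\le\omega$.

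We also need the norms that determine the exponents. The blocks of $y$ are
\[
y^1=(1-\mu)\nu^{-1}Xp+\sigma\Delta Yz,\qquad y^2=(1-\mu)\nu^{-1}Yp+\tfrac12\sigma\Delta Xz,
\]
and the terms containing $z$ have maximum norm at most $\omega$. We have $|p_i|=\nu$ for $i\in\{1,2\}^d$ and $|p_i|\le\nu/5$ for all other $i$. Each maximum norm is therefore attained in $\{1,2\}^d$. With $\chi=\max_{i\in\{1,2\}^d}\operatorname{sign}(p_i)z_i$, we obtain
\begin{equation}\label{eq:norms}
\|y^1\|_\infty=(1-\mu)X+\chi\sigma\Delta Y,\qquad\|y^2\|_\infty=(1-\mu)Y+\tfrac12\chi\sigma\Delta X .
\end{equation}
Since $B_1\one=\frac14(5,15,1,-5)^T$, at $i=(2,1,\dots,1)$ we have $p_i=-\nu$ and
\[
z_i=-(1+a)\nu-\tfrac a4(15/4)^{d-1}<0 .
\]
Thus $\chi>0$, and on $\mathcal R$ both norms in \eqref{eq:norms} increase with $X$ and with $Y$.

\emph{Step 3: one turn.} Call $x(X,Y)$ a \emph{starting state} if
\[
X\in\delta\Z\cap[0.999,1.03],\qquad Y\in\tfrac\delta2\Z\cap[0.999,1.001],\qquad\|y^1\|_\infty\ge1,\qquad\|y^2\|_\infty\ge1 .
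\]
Follow the iteration from a starting state for as long as $(X,Y)\in\mathcal R$ and $\|y^1\|_\infty<2$. Assume inductively that the state is in $S$ and that $X$ and $Y$ have not decreased. By \eqref{eq:norms}, both blocks of $y$ have maximum norm in $[1,2)$, so both are quantized with step $\Delta$. The next step has the following effect.
\begin{itemize}
\item By \eqref{eq:g1}, every coefficient with $i\ne*$ is rounded to zero. The state stays in $S$.
\item By \eqref{eq:g2}, $X$ increases by exactly $\delta$.
\item If $Y\notin\delta\Z$, which is possible only at the first step, then $Y$ increases by $\delta/2$, by \eqref{eq:g3}. Otherwise $Y$ increases by $0$ or $\delta$, and it does not change if $X\le1.975$.
\end{itemize}
This completes the induction. Before each of these steps $X<2+\omega$, so after it
\[
X\le2+2\omega,\qquad Y\le1.001+\delta/2+(0.025+\omega+\delta)<1.03 .
\]
The state therefore remains in $\mathcal R$. After at most $1.002/\delta\le2^{\beta-3}$ steps, it satisfies
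\begin{equation}\label{eq:end}
\|y^1\|_\infty\ge2,\quad\|y^2\|_\infty\ge1,\quad|X-2|\le2\omega,\quad0.999\le Y\le1.03,\quad X,Y\in\delta\Z .
\end{equation}

\emph{Step 4: exchanging the blocks.} Define $\Sigma(x^1,x^2)=(x^2,\frac12x^1)$. By \eqref{eq:PonS}, $P\Sigma x=\Sigma Px$ for $x\in S$. The rule \eqref{eq:Z} is invariant under exchanging blocks and under scaling a block by a power of two. Hence $\Sigma$ and $\Sigma^{-1}$ map a step of the iteration from a point of $S$ to another such step.

By \eqref{eq:end}, the image under $\Sigma$ of the state at the end of a turn is a starting state. Step~3 can therefore be repeated indefinitely, and $X$ and $Y$ never decrease. Since $\Sigma^2=\frac12I$, after $2m$ turns we have $X,Y\ge0.999\cdot2^m$. These turns take at most $m2^{\beta-2}$ steps.

Finally, take $x_0=x(X,Y)$ with $X=Y=\delta\lceil(1+\omega)/\delta\rceil$. Then $1+\omega\le\|x_0\|_\infty\le1+2\omega$, the array $x_0$ is a starting state, and $\cZ(x_0)=x_0$. The stated bound follows.
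\end{proof}

Both the spectral gap and the growth rate in Theorem~\ref{thm:blowup} have the best possible order in $\beta$. Indeed, \eqref{eq:single} gives
\[
\|x_{t+1}\|\le(1+2^dK)(1-\lambda_{\min}(P))\|x_t\|
\]
for every symmetric $P$ with spectrum in $[0,1]$. Doubling the Euclidean norm thus takes at least $c2^\beta$ steps, and it is impossible if $\lambda_{\min}(P)\ge2^dK$. Above the critical dimension, the Euclidean form of \eqref{eq:old} is therefore sharp for symmetric operators, up to a factor in $K_\beta$ that depends only on $d$.

\begin{corollary}[Critical Dimension]\label{cor:critical}
Fix $d$, the rounding rule, and $n\ge2$. For Richardson's method in the fixed-precision mode, the following are equivalent.
\begin{enumerate}
\item[(i)] There are $\eps_0,\beta_0,\zeta_0>0$ such that, whenever $\beta\ge\beta_0$ and $\zeta\le\zeta_0$, the iterates are bounded for every symmetric positive definite $A$ with $\tau\|A\|\le\eps_0$, every $b$, and every representable $x_0$.
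\item[(ii)] Statement (i) holds with ``convergent'' in place of ``bounded''.
\item[(iii)] $d\le2$ in the case of truncation, or $d\le4$ in the case of rounding to nearest.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:stable} with $\eps_0=c_0/n$ shows that (iii) implies (ii), and (ii) implies (i). If (iii) fails, then $\theta<0$. Theorem~\ref{thm:blowup} with $\eps=\min\{\eps_0,1\}$ and large $\beta$ then contradicts (i) for $A=P/\tau$ and $b=0$.
\end{proof}

\section{Examples}
\label{sec:examples}
We now evaluate the theorems on two problems from \cite{inline} and on the divergent system. All numbers below follow from the statements above; we report no computer experiments. The number of unknowns in each direction is a multiple of four.

\subsection{Diffusion Example}
Consider the explicit central difference scheme for the heat equation with unit diffusivity and with Dirichlet or periodic boundary conditions. Let $r$ be the time step divided by the square of the mesh width. The scheme has the form \eqref{eq:iter}, where $f$ is the discrete Dirichlet energy and $\tau L\le4dr$. The classical stability condition is $r\le1/(2d)$.

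In the fixed-accuracy mode with $\zeta=0$, Theorem~\ref{thm:accuracy} shows that for $r<\theta/(2d)$ the energy never increases and the stored solution comes to rest. This holds on every grid and at every tolerance. For $d=2$, the condition is $r<19/676\approx0.028$ with truncation and $r<113/1352\approx0.084$ with rounding to nearest. For $d=3$ with rounding to nearest, it is $r<1019/26364\approx0.039$. These conditions are sufficient, and we do not claim that they are necessary for this particular operator.

\subsection{Poisson Example}
Weighted Jacobi iteration for the five-point Dirichlet problem on an $m\times m$ grid is Richardson's method with $n=m^2/16$ and $\kappa$ of order $m^2$. Condition \eqref{eq:old} requires $\beta\ge2\log m-O(1)$, so at any fixed precision it fails on fine grids. By Theorem~\ref{thm:stable}, a weight $c/\log^3m$ gives convergence on every grid, for either rounding rule, whenever $\beta\ge\beta_0$ and $\zeta\le\zeta_0$. By \eqref{eq:backward}, the limit has backward error $O(2^{-\beta}\log^3m)$. The resulting forward error bound is larger by the usual factor $\kappa$, so an accurate solution may still need more bit planes.

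\subsection{A Divergent Three-Dimensional Example}
Take $d=3$ with the default truncation. Theorem~\ref{thm:blowup} applies to an $8\times4\times4$ array for every $\beta\ge22$. For $\beta=22$, it gives a symmetric advancement matrix $I-P$ of order $128$ with spectrum in $[0,1)$. The compressed iterates grow at a rate of at least one doubling per $2^{20}$ steps. For $\beta=32$, one of the precisions used in the three-dimensional test of \cite{inline}, the spectrum can be placed in $[1-2^{-10},1)$, and the rate is at least one doubling per $2^{30}$ steps.

In both cases the exact iterates tend to zero. If the state is instead stored in a scalar floating-point format with rounding to nearest, then $x_t^TPx_t$ never increases, however short the significand.

\section{Conclusion}
We have determined when damping alone makes gradient iterations stable under inline ZFP compression, in the model of Definition~\ref{def:zfp} with exact updates. The criterion is $\eta(15/13)^d<1$, and the number $15/13$ arises because the linear and cubic basis vectors of ZFP are not orthogonal. When the criterion holds, Theorem~\ref{thm:stable} replaces the requirement of about $\log\kappa$ bit planes by a fixed number of bit planes and polylogarithmic damping. When it fails, Theorem~\ref{thm:blowup} shows that boundedness of the compressed iterates does not follow from stability of the underlying method, even for a symmetric contraction. This gives a reason, in addition to the removal of bias, to use rounding to nearest for three- and four-dimensional arrays that hold the state of an iteration.

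Some questions remain. We have not evaluated the constants $\beta_0$, $\zeta_0$ and $c_0$ in Theorem~\ref{thm:stable}, and we do not know whether the factor $\Lambda$ can be removed. The divergent matrix is built for the purpose and depends on $\beta$; whether a standard discretization of a three-dimensional elliptic operator can diverge in the same way is open. The fixed-rate mode, in which the quantization step also depends on how well a block compresses, is not covered by our analysis.

\begin{thebibliography}{99}
\bibitem{abs} H.~Attouch, J.~Bolte, and B.~F. Svaiter, \emph{Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward--backward splitting, and regularized Gauss--Seidel methods}, Math. Program., 137 (2013), pp.~91--129.

\bibitem{croci} M.~Croci and M.~B. Giles, \emph{Effects of round-to-nearest and stochastic rounding in the numerical solution of the heat equation in low precision}, arXiv:2010.16225.

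\bibitem{damato} F.~J. D'Amato, M.~A. Rotea, A.~V. Megretski, and U.~T. J\"onsson, \emph{New results for analysis of systems with repeated nonlinearities}, Automatica, 37 (2001), pp.~739--747.

\bibitem{errorzfp} J.~Diffenderfer, A.~Fox, J.~Hittinger, G.~Sanders, and P.~Lindstrom, \emph{Error analysis of ZFP compression for floating-point data}, SIAM J. Sci. Comput., 41 (2019); arXiv:1805.00546.

\bibitem{inline} A.~Fox, J.~Diffenderfer, J.~Hittinger, G.~Sanders, and P.~Lindstrom, \emph{Stability analysis of inline ZFP compression for floating-point data in iterative methods}, arXiv:2003.02324.

\bibitem{bias} A.~Fox and P.~Lindstrom, \emph{Enhancing ZFP: a statistical approach to understanding and reducing error bias in a lossy floating-point compression algorithm}, arXiv:2407.01826.

\bibitem{kim} N.~Kim and S.~Park, \emph{On gradient descent with stochastic rounding on fixed-point grids for quadratic objectives}, arXiv:2612.06845.

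\bibitem{lewko} A.~Lewko and M.~Lewko, \emph{Estimates for the square variation of partial sums of Fourier series and their rearrangements}, J. Funct. Anal., 262 (2012), pp.~2561--2607.

\bibitem{zfp} P.~Lindstrom, \emph{Fixed-rate compressed floating-point arrays}, IEEE Trans. Vis. Comput. Graph., 20 (2014), pp.~2674--2683.

\bibitem{nesterov} Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}, Kluwer, Boston, 2004.

\bibitem{sinha} M.~Sinha, \emph{Finite-precision symmetric Krylov methods: exact rounding examples, block Paige identities, and a variable-block Lanczos model}, arXiv:2609.08066.

\bibitem{wb} J.~C. Willems and R.~W. Brockett, \emph{Some new rearrangement inequalities having application in stability analysis}, IEEE Trans. Automat. Control, 13 (1968), pp.~539--549.

\bibitem{xia} L.~Xia, S.~Massei, M.~E. Hochstenbach, and B.~Koren, \emph{On the influence of stochastic roundoff errors and their bias on the convergence of the gradient descent method with low-precision floating-point computation}, arXiv:2202.12276.
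\end{thebibliography}

\end{document}
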